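# Minimax rates for the skewness of random effects in a skew-t single-index mixed model

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Pati and Bandyopadhyay (2025) identify the skewness $\delta$ of the random effects in a skew-$t$ single-index mixed model from a cubic moment equation, for integer degrees of freedom $4\le\nu\le100$. We determine how well $\delta$ can be estimated from $N$ i.i.d. subjects with $m$ responses each. The link is bounded and monotone, $\nu$ is bounded away from 1, and the other parameters lie in a compact set.

In their model the minimax rate is $\min\{N^{-1/6},\sqrt{\nu(\nu+m)/(mN)}\}$, uniformly in $\nu$ and $m$. This rate relies on the assumed dependence between the random effect and the error scale. Suppose that both keep their parametric laws but their dependence is unrestricted. For fixed $m\ge4$, no polynomial rate is then possible when $\nu\le3$. The minimax rate is $N^{-(1-3/\nu)}$ for $3<\nu<6$, $\sqrt{\log N/N}$ for $\nu=6$, and $N^{-1/2}$ for fixed finite $\nu>6$. Uniformly over $\nu\ge7$ it is $\min\{N^{-1/6},\nu/\sqrt N\}$. A sample version of the cubic equation attains these rates for every $\nu>3$. The lower bounds use nearly indistinguishable populations whose random effects have exactly opposite skewness.

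**Keywords:** Single-Index Model, Skewness, Heavy Tail, Minimax Lower Bound

## 1 Introduction

Periodontal measurements are clustered within subjects, skewed and heavy-tailed. Liu, Pati and Bandyopadhyay (2025), hereafter LPB, describe them by a monotone single-index model with a skew-$t$ (ST) random intercept and Student-$t$ errors. A single parameter $\delta$ carries the asymmetry, and its sign is read as the direction in which subjects are skewed. Their identifiability theorem recovers $\delta$ from second and third moments by Cardano's formula, assuming that $\nu$ is an integer between 4 and 100.

This argument leaves three questions open. First, do the two ends of that range reflect any statistical obstacle? Second, can an estimator do better than the cubic equation? Last, the random intercept and the errors share a latent scale, so $\delta$ also controls how a subject's level varies with that subject's noise. How much of the evidence about $\delta$ depends on this second role?

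Our contributions are the following.

1. We find the minimax rate for $\delta$ in the LPB model, jointly in the sample size, the cluster size and $\nu$ (Theorem 1). The lower bound holds with known fixed effects. The upper bound needs no smoothness of the link and allows any covariate distribution.
2. We construct *mirror* populations, in which the errors are exactly Student-$t$ and the random effects are exactly ST with skewness $-\delta$, while the data are close in law to those of the LPB model with skewness $+\delta$ (Theorem 2).
3. We show that when the dependence between intercept and scale is unrestricted, the cubic equation is rate-optimal for every $\nu>3$, given at least two teeth per subject (Theorem 3). The rate changes form at $\nu=3$, at $\nu=6$ and at $\nu\asymp N^{1/3}$.

All results concern i.i.d. subjects with a common cluster size, under assumptions (B1)–(B4) below.

### 1.1 Literature Review

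The ST distribution is treated by Azzalini and Capitanio (2003). Mixed models with skewed random effects and a shared scale were developed by Lachos et al. (2010) and Ho and Lin (2010), and in centered form by Schumacher et al. (2021). Location-scale mixed models instead give the association between level and variability its own parameter (Hedeker et al., 2008).

The two extremes of Theorem 1 are known in parametric settings. For $\nu=\infty$ the information is singular at symmetry and the rate is $N^{-1/6}$ (Rotnitzky et al., 2000; Chiogna, 2005; Hallin and Ley, 2014). For fixed finite $\nu$ the singularity disappears (Arellano-Valle, 2010; DiCiccio and Monti, 2011). Recently, Chen et al. (2026) proved identification and asymptotic normality for a larger ST family with fixed $\nu>2$. They also show that the Pearson skewness increases strictly with the shape parameter for every $\nu>3$. We therefore claim no novelty for removing the integer restriction from the identification of the ST law. We know of no earlier rate that is uniform in $\nu$ and the cluster size, and of no earlier rate under unrestricted dependence. Tail-dependent rates for identified parameters arise in other models (Khan and Tamer, 2010).

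Several tools are borrowed. One mirror construction uses the additive projection of Bickel et al. (1991). The other combines moment matching under Gaussian noise (Lepski et al., 1999) with a decomposition into atoms in the style of Taibleson and Weiss (1980). Both finish with the rounding step of Altschuler et al. (2017). Our estimator of the fixed effects uses a residual criterion like that of Davies and Kovac (2001). Related risk bounds are those of Zhang (2002) for isotonic regression and Balabdaoui et al. (2019) for single-index models.

### 1.2 An Exploratory Calculation

The role of the shared scale is already visible in the Fisher information. Let $d$ and $\sigma$ be the scales of the random effect and the errors in model (1)–(2) below. Put $u_k=\mathbb E(\chi^2_k/k)^{1/2}$ and
$$I(\nu,m)=u_{\nu+m}^2-u_\nu^2\,\frac{(\nu+m)(\nu+m+2)}{(\nu+m+1)^2}.$$
The following statement specializes the ST information matrix of Arellano-Valle (2010). We include a direct proof.

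**Proposition 1.** *Let $\delta=0$ and $1<\nu<\infty$, and let the fixed effects be known up to a common additive constant. The efficient information for $\delta$ in one subject is $2I(\nu,m)/\{\pi(d^2+\sigma^2/m)\}$. In one exactly observed random effect with unknown location it is $2I(\nu,1)/(\pi d^2)$.*

**Table 1.** The ratio $I(\nu,m)/I(\nu,1)$.

| | $\nu=4$ | $\nu=6$ | $\nu=20$ | $\nu=100$ |
|---|---|---|---|---|
| $m=2$ | 1.2 | 1.2 | 1.3 | 1.3 |
| $m=56$ | 2.3 | 2.8 | 5.8 | 13 |
| $m\to\infty$ | 2.5 | 3.1 | 7.8 | 34 |

In large clusters, the noisy responses say more about $\delta$ than the random effects themselves would. At $\nu=6$, about two thirds of the information is lost if one sees only the random effects.

Section 2 states the theorems, Section 3 draws their consequences, and Section 4 discusses their scope. The proofs are in the supplementary material.

## 2 Methodology

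A subject has $n$ teeth, an $n\times p$ covariate matrix $\mathbf X$, and $m=2n$ responses, two per tooth. The LPB model is
$$\mathbf Y=\boldsymbol\theta+\mathbf 1_m b+\boldsymbol\epsilon,\qquad \boldsymbol\theta=\begin{pmatrix}g(\mathbf X\boldsymbol\beta)\\ a\,g(\mathbf X\boldsymbol\beta)\end{pmatrix},\tag{1}$$
where $g$ acts coordinatewise, $\|\boldsymbol\beta\|=1$, and
$$b=V(\delta|Z_0|+dZ_1)-h\delta,\qquad \boldsymbol\epsilon=\sigma V\mathbf Z.\tag{2}$$
Here $V=U^{-1/2}$ with $U\sim\mathrm{Gamma}(\nu/2,\nu/2)$, and $U\equiv1$ if $\nu=\infty$. The variables $Z_0,Z_1$ and $\mathbf Z\in\mathbb R^m$ are standard normal, independent of each other and of $U$. We write $c_0=\sqrt{2/\pi}$, $M=\mathbb EV$ and $h=c_0M$, so that $\mathbb Eb=0$.

Fix $p$ and $B\ge2$. We assume throughout:

1. The $N$ subjects are i.i.d., and $\mathbf X$ is independent of $(b,V,\mathbf Z)$. (B1)
2. The link $g$ is nondecreasing, $|g|\le B$ and $|a|\le B$. (B2)
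3. $|\delta|\le B$ and $d,\sigma\in[1/B,B]$. (B3)
4. $1+1/B\le\nu\le\infty$. (B4)

Let $\mathcal M$ be the resulting class of laws of $(\mathbf X,\mathbf Y)$. In the larger class $\mathcal M^*$, the variables $b$ and $V$ have the same *marginal* laws as in (2), their joint law is arbitrary, and $\boldsymbol\epsilon=\sigma V\mathbf Z$ with $\mathbf Z$ independent of $(b,V)$. In $\mathcal M^*$ the random effect is still ST, the error vector is still multivariate $t$, and $\mathbb E(\boldsymbol\epsilon\mid b)=\mathbf 0$.

Constants $c,C$ depend only on $B$ and $p$. Constants $c',C'$ may also depend on $n$, $\nu$ and the exponent $s$ in Theorem 2. The Hellinger distance is $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$. Define
$$\kappa=\sqrt{\frac{m}{\nu(\nu+m)}},\qquad \rho_k(\delta,\delta')=|\delta^3-\delta'^3|+k|\delta-\delta'|,$$
with $\kappa=0$ when $\nu=\infty$. Estimators may use $B$ but no parameter of the model.

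### 2.1 The Rate in the Original Model

For $\nu>3$, the second and third moments $K_2,K_3$ of $b$ satisfy
$$K_3=A\delta^3+3qK_2\delta,\qquad q=\frac{h}{\nu-3},\qquad A=q\{(2\nu-3)h^2-\nu\}.\tag{3}$$
In $\mathcal M$ the moments of $b+\epsilon_1$ satisfy the same equation, and this is the cubic that LPB solve. For large $\nu$ its linear coefficient has order $1/\nu$. The full data replace $1/\nu$ by $\kappa$, which is larger by a factor of order $\sqrt{\min(m,\nu)}$.

**Theorem 1.** *Assume (B1)–(B4) and $n\ge1$.*

*(i) If $P,P'\in\mathcal M$ differ only in $(\delta,d)$ and have the same value of $d^2+(1-c_0^2)\delta^2$, then*
$$H(P,P')\le C\rho_\kappa(\delta,\delta').$$
*The two laws of $b$, and the two laws of $b+\epsilon_1$, are within Hellinger distance $C\rho_{1/\nu}(\delta,\delta')$.*

*(ii) There is an estimator $\hat\delta$ with $\rho_\kappa(\hat\delta,\delta)=O_P(N^{-1/2})$, uniformly over $\mathcal M$, $n$ and $\nu$.*

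Thus $\delta^3+\kappa\delta$ is estimable at exactly the root-$N$ rate. Since $\delta^2+\delta\delta'+\delta'^2\asymp\delta^2+(\delta-\delta')^2$, the error of $\hat\delta$ at a given $\delta$ is $O_P(\min\{N^{-1/6},N^{-1/2}/(\delta^2+\kappa)\})$.

### 2.2 Mirror Populations

A *mirror* of $P\in\mathcal M$ is a law $Q\in\mathcal M^*$ with skewness $-\delta$, with the covariate law and all other parameters unchanged. The law of $b$ under $Q$ is therefore the law of $-b$ under $P$. Let $H_*(P)$ be the infimum of $H(P,Q)$ over all mirrors.

**Theorem 2.** *Assume (B1)–(B4) and $n\ge1$, and let $P\in\mathcal M$.*

*(i) $H_*(P)\le C|\delta|(\delta^2+1/\nu)$.*

*(ii) If $0<s\le3$ and $s<\nu<\infty$, then $H_*(P)^2\le C'|\delta|^{\nu/(\nu-s)}$.*

*(iii) If $\nu=6$ and $0<|\delta|\le1/2$, then $H_*(P)^2\le C'\delta^2/\log(1/|\delta|)$.*

Part (i) removes the entire gain from large clusters. Parts (ii) and (iii) give $H_*(P)=o(|\delta|)$ whenever $\nu\le6$, which excludes the root-$N$ rate. They place the change in the law of $b$ among rare subjects with very noisy measurements, where only its low-order moments remain visible.

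The parameter $\delta$ is still identifiable in $\mathcal M^*$. The conditional mean gives $\boldsymbol\theta$. The characteristic function of $\mathbf Y-\boldsymbol\theta$ gives $\mathbb E\exp(itb-yV^2)$ for all $y\ge\sigma^2t^2/(2m)$. By uniqueness of Laplace transforms, this determines the law of $(b,\sigma V)$.

### 2.3 Optimality of the Cubic Equation

**Theorem 3.** *Assume (B1)–(B4) and $n\ge2$. There is an estimator $\check\delta$, obtained by solving (3) with estimates of $K_2$, $K_3$ and $\nu$, with the following properties.*

*(i) $\rho_{1/\nu}(\check\delta,\delta)=O_P(N^{-1/2})$, uniformly over $\mathcal M^*$, $n$ and $\nu\ge7$.*

*(ii) For each fixed $\nu\in(3,\infty)$, $\check\delta-\delta=O_P(e_N)$ uniformly over $\mathcal M^*$. Here $e_N=N^{-(1-3/\nu)}$ if $\nu<6$, $e_N=\sqrt{\log N/N}$ if $\nu=6$, and $e_N=N^{-1/2}$ if $\nu>6$.*

## 3 Application: Minimax Rates and the Sign of the Skewness

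Call $r_N$ the minimax rate over a class if two conditions hold. Some estimator has error $O_P(r_N)$ uniformly over the class. For all large $N$, every estimator errs by at least a constant multiple of $r_N$, with probability at least $1/3$, under some member of the class.

**Corollary 1.** *Under (B1)–(B4) and $n\ge2$, the minimax rates for $\delta$ are those in Table 2. In the first four rows $\nu$ and $n$ are fixed. The last entry for $\mathcal M$ holds uniformly over the whole range (B4).*

**Table 2.** Minimax rates for $\delta$.

| | LPB model $\mathcal M$ | Unrestricted dependence $\mathcal M^*$ |
|---|---|---|
| $1<\nu\le3$ | $N^{-1/2}$ | no polynomial rate |
| $3<\nu<6$ | $N^{-1/2}$ | $N^{-(1-3/\nu)}$ |
| $\nu=6$ | $N^{-1/2}$ | $\sqrt{\log N/N}$ |
| $6<\nu<\infty$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $\nu\ge7$, uniformly in $\nu,n$ | $\min\{N^{-1/6},1/(\kappa\sqrt N)\}$ | $\min\{N^{-1/6},\nu/\sqrt N\}$ |

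*Proof.* The upper bounds follow from Theorems 1(ii) and 3 and the inequality $|\delta-\delta'|^3\le4|\delta^3-\delta'^3|$.

For the lower bounds, let $\delta$ be a small multiple of the stated rate. Theorem 1(i) or Theorem 2, with $s=3$ in the second row, supplies a law $Q$ with skewness $-\delta$ and
$$\mathrm{TV}(P^{\otimes N},Q^{\otimes N})\le\sqrt N\,H(P,Q)\le1/3.$$
Every estimator then errs by at least $\delta$, with probability at least $1/3$, under $P$ or $Q$. When $\nu\le3$, this gives the lower bound $N^{-(1-s/\nu)}$ for every $0<s<\nu$. ∎

**Corollary 2.** *Let $P_N\in\mathcal M$ have skewness $\delta_N>0$, with $\sqrt N\kappa\delta_N\to\infty$ and $\sqrt NH_*(P_N)\to0$. Then $\hat\delta>0$ with $P_N$-probability tending to one. There are mirrors $Q_N$ such that every rule that reports right skewness with probability tending to one under $P_N$ also does so under $Q_N$.*

*Proof.* The first claim follows from Theorem 1(ii). For the second, choose mirrors with $\sqrt NH(P_N,Q_N)\to0$. ∎

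The corollary covers all rules, including those based on a posterior distribution. Its conditions hold for $\nu=4$, fixed $n$ and $\delta_N=N^{-1/3}$. They also hold for $\nu\asymp n\asymp N^{1/3}$ and $\delta_N=N^{-1/4}$.

## 4 Conclusion

Within the LPB model, the rate of the cubic equation can be improved by a power of $N$. Once the dependence between intercept and scale is left free, it cannot be improved for any $\nu>3$. Both ends of the range used by LPB have a statistical counterpart. Some upper limit on $\nu$ is needed for a uniform root-$N$ rate in either class, and $\nu>3$ is needed for any polynomial rate in $\mathcal M^*$.

The value $\nu=5.84$ fitted by LPB is close to the transition at 6. Our results do not, however, contradict their finding of right skewness. The hardest cases have $\delta$ near zero, and the constants in Theorem 2(ii)–(iii) depend on the cluster size.

We have not treated survey weights or unequal cluster sizes, and our estimator of the fixed effects is not designed for fast computation. The exact rate in $\mathcal M^*$ for $\nu\le3$ remains open, as does the question of whether the LPB posterior attains the rate of Theorem 1.

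---

# Supplementary Material

We write $\lambda=1/\nu$ and identify measures with their densities. Recall that $H^2(P,Q)\le\|P-Q\|_1$ and $H^2(P,Q)\le\chi^2(Q,P)$.

## S1 Skew-t Calculations

**Lemma 1.** *For $3<\nu\le\infty$ and any $\omega>0$, the central moments of $V(\delta|Z_0|+\omega Z_1)$ satisfy (3), and $A>0$. At $\nu=\infty$ we read $q=0$ and $A=c_0(4/\pi-1)$. The functions $M,q,A$ are Lipschitz in $\lambda$ on $[0,\lambda_0]$ for each $\lambda_0<1/3$.*

The identity is due to LPB, and appears in this form in Chen et al. (2026).

*Proof.* Put $\tau^2=\delta^2+\omega^2$. The first three raw moments are $h\delta$, $\nu\tau^2/(\nu-2)$ and $h\nu\delta(3\tau^2-\delta^2)/(\nu-3)$. Eliminating $\tau^2$ gives (3).

Next, $h^2=\nu/(\pi r^2)$ with $r=\Gamma(\nu/2)/\Gamma((\nu-1)/2)$. By log-convexity, $\Gamma(\nu/2+1)^2\le\Gamma((\nu+1)/2)\Gamma((\nu+3)/2)$, so $r^2\le(\nu-1)(1-\nu^{-2})/2$. On $[3,4]$ this gives $\pi r^2<\frac32(\nu-1)\le2\nu-3$. For $\nu\ge4$ it gives $\pi r^2<\frac53(\nu-1)\le2\nu-3$. Hence $A>0$.

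Last, the expansion of the digamma function gives $d\log M/d\nu=O(\nu^{-2})$, so $M$ is Lipschitz in $\lambda$. So are $q=h\lambda/(1-3\lambda)$ and $A=h\{(2-3\lambda)h^2-1\}/(1-3\lambda)$. ∎

In particular, $1\le M\le1+C/\nu$ under (B4).

Let $f_\vartheta$ and $\varphi_\vartheta$ be the density and characteristic function of $\mu+V(\delta|Z_0|+\omega Z_1)$, where $\vartheta=(\mu,\tau,\alpha,\lambda)$ and $\alpha=\delta/\omega$. Let $\|\cdot\|$ be the $L^2$ norm for the standard normal measure.

**Lemma 2.** *Let $\mathcal K$ be a compact box of values of $\vartheta$, depending only on $B$, with $\tau>0$ and $0\le\lambda\le1$.*

*(a) For fixed finite $\nu$, the derivatives of $f_\vartheta(x)$ in $\mu,\tau,\alpha$ are bounded on $\mathcal K$ by $C'(1+|x|)^{-\nu-1}$.*

*(b) If $\vartheta,\vartheta'\in\mathcal K$ and $\max(\lambda,\lambda')\ge1/10$, then $|\vartheta-\vartheta'|\le C\|\varphi_\vartheta-\varphi_{\vartheta'}\|$.*

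*Proof.* Let $t_k$ and $T_k$ be the Student density and distribution function. For finite $\nu$,
$$f_\vartheta(x)=\frac2\tau t_\nu(z)\,T_{\nu+1}\Big(\alpha z\sqrt{\tfrac{\nu+1}{\nu+z^2}}\Big),\qquad z=\frac{x-\mu}\tau .$$
The scores for $\mu,\tau,\alpha$ are bounded, which gives (a).

As $x\to\pm\infty$, $f_\vartheta(x)|x|^{\nu+1}$ tends to $\tau^\nu T_{\nu+1}(\pm\alpha\sqrt{\nu+1})$ times a positive function of $\nu$. For $\lambda=0$ the tails are at most Gaussian. A law with $\lambda>0$ therefore determines $\nu$, $\alpha$, $\tau$ and then $\mu$.

The four scores are linearly independent. Indeed, the score for $\nu$ is $-\log|z|+O(1)$ and is the only unbounded one. The score for $\tau$ tends to $\nu/\tau$ at both ends. The score for $\alpha$ has nonzero limits of opposite signs. The score for $\mu$ tends to zero and is not identically zero.

The map $\vartheta\mapsto\varphi_\vartheta$ is continuous on $\mathcal K$, and by dominated convergence it is continuously differentiable where $\lambda>0$. Suppose that (b) fails along a sequence of pairs. Along a subsequence both members converge. The limits have the same law, so they coincide. The normalized differences then have a limit point that is a nonzero null vector of the derivative, contradicting linear independence. ∎

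**Lemma 3.** *For $m\ge1$, let $L_{\delta,\omega}$ be the joint law of*
$$T=V(\delta|Z_0|+\omega Z_1)-h\delta,\qquad \mathbf F=V\mathbf Z',$$
*where $\mathbf Z'$ is an independent standard normal vector in $\mathbb R^{m-1}$. Suppose that $|\delta|,|\delta'|\le B$ and $\omega,\omega'\in[1/B,2B]$, and that both pairs have the same value $\Lambda$ of $\omega^2+(1-c_0^2)\delta^2$. Then $H(L_{\delta,\omega},L_{\delta',\omega'})\le C\rho_\kappa(\delta,\delta')$.*

*Proof.* For $|t|\le\max(|\delta|,|\delta'|)$ put $\omega_t^2=\Lambda-(1-c_0^2)t^2\ge B^{-2}$. Let $\mathcal I(t)$ be the Fisher information of the path $t\mapsto L_{t,\omega_t}$. The Hellinger distance is at most $\frac12|\int_\delta^{\delta'}\sqrt{\mathcal I(t)}\,dt|$, so it suffices to prove $\sqrt{\mathcal I(t)}\le C(t^2+\kappa)$.

First, consider $\xi=t(|Z_0|-c_0)+\omega_tZ_1$. With $\tau^2=t^2+\omega_t^2$, its density is
$$e^{\ell(t,x)}=\frac2\tau\,\phi\Big(\frac{x+c_0t}\tau\Big)\Phi\Big(\frac{t(x+c_0t)}{\tau\omega_t}\Big).$$
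Every derivative of $\log\Phi$ grows at most polynomially. The partial derivatives of $\ell$ up to order three are therefore bounded by $C(1+|x|)^C$. For each $y$, the characteristic function of $\xi$ is $e^{-\Lambda y^2/2}\{1+O(t^3)\}$. Fourier inversion gives $\partial_t\ell=\partial_t^2\ell=0$ at $t=0$. By Taylor's theorem, $\|\partial_t\ell(t,\xi)\|_2\le Ct^2$.

Second, $\xi=\sqrt U(T+ht)-c_0t$, and $\xi$ is independent of $U$. Write $\ell',\ell''$ for the $x$-derivatives of $\ell$ at $(t,\xi)$. The score of $(U,T,\mathbf F)$ is
$$\partial_t\ell(t,\xi)+c_0(M\sqrt U-1)\ell',\tag{4}$$
and the score of $(T,\mathbf F)$ is its conditional expectation. The second term vanishes if $\nu=\infty$. Otherwise $\mathbb E(M\sqrt U-1)^2\le M^2-1\le C/\nu$, so it contributes at most $C\nu^{-1/2}$ to $\sqrt{\mathcal I(t)}$.

Last, we bound the same contribution by $C\sqrt m/\nu$. We have
$$M\sqrt U-1=\tfrac12(U-1)-\tfrac12(\sqrt U-1)^2+(M-1)\sqrt U,$$
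and the final two terms have $L^2$ norm at most $C/\nu$. Given $(T,\mathbf F)$, the density of $U$ is proportional to
$$w(u)=u^{(\nu+m)/2-1}e^{-u(\nu+|\mathbf F|^2)/2}e^{\ell(t,\xi(u))},\qquad\text{where } u\,\xi'(u)=\tfrac12(\xi+c_0t).$$
The function $u\,\ell'\,w(u)$ vanishes at $0$ and $\infty$. Integrating its derivative gives
$$\nu\,\mathbb E\{(U-1)\ell'\mid T,\mathbf F\}=\mathbb E\{(m-U|\mathbf F|^2)\ell'+(\xi+c_0t)(\ell'^2+\ell'')\mid T,\mathbf F\}.$$
Here $U|\mathbf F|^2\sim\chi^2_{m-1}$ is independent of $\xi$, so the right side has $L^2$ norm at most $C\sqrt m$. The lemma follows because $\min(\nu^{-1/2},\sqrt m/\nu)\le\sqrt2\,\kappa$. ∎

**Proof of Theorem 1(i).** Represent $\mathbf Y-\boldsymbol\theta$ by its mean and its $m-1$ orthonormal contrasts divided by $\sigma$. These have law $L_{\delta,\omega}$ with $\omega^2=d^2+\sigma^2/m$, and Lemma 3 applies. For $b$ and $b+\epsilon_1$, use Lemma 3 with $m=1$ and with $\omega^2=d^2$ or $\omega^2=d^2+\sigma^2$. ∎

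**Proof of Proposition 1.** At $\delta=0$ the location score is $s_2=\mathbb E(U\mid T,\mathbf F)T/\omega^2$. By (4), the score for $\delta$ is $s_1-hs_2$, where $s_1=c_0\mathbb E(\sqrt U\mid T,\mathbf F)T/\omega^2$. The remaining scores are even in $T$, hence orthogonal to both.

Put $k=\nu+m$ and $\Xi=T^2/\omega^2+|\mathbf F|^2$. Given the data, $U$ is $\mathrm{Gamma}(k/2,(\nu+\Xi)/2)$. Also $\mathbb E(T^2\mid\Xi)=\omega^2\Xi/m$, and $\nu/(\nu+\Xi)$ is $\mathrm{Beta}(\nu/2,m/2)$. Beta integrals give
$$\omega^2\mathbb Es_1^2=c_0^2u_k^2,\qquad \omega^2\mathbb Es_1s_2=\frac{c_0u_\nu k}{k+1},\qquad \omega^2\mathbb Es_2^2=\frac k{k+2}.$$
The efficient information is $\mathbb Es_1^2-(\mathbb Es_1s_2)^2/\mathbb Es_2^2=c_0^2I(\nu,m)/\omega^2$. For an observed random effect take $m=1$ and $\omega=d$. ∎

## S2 The Mirror Theorem

Let $G$ be the law of $(b,V)$ in (2), with marginals $\pi_\delta$ and $\gamma$. For any law $G'$ of $(b,V)$, let $P_{G'}$ be the induced law of $(\mathbf X,\mathbf Y)$. This map increases neither Hellinger nor $L^1$ distance. Mirrors correspond to couplings of $\pi_{-\delta}$ and $\gamma$.

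**Lemma 4.** *Let $G_0$ be a finite positive measure with mass at least one and marginals $\pi_0,\gamma_0$. For any probability density $\pi'$ there is a coupling $G'$ of $\pi'$ and $\gamma$ with $\|G'-G_0\|_1\le2e$, where $e=\|\pi_0-\pi'\|_1+\|\gamma_0-\gamma\|_1$.*

*Proof.* Multiply $G_0$ by $\min(1,\pi'/\pi_0)(b)\,\min(1,\gamma/\gamma_0)(v)$. This removes mass at most $e$ and leaves marginals $\pi_1\le\pi'$ and $\gamma_1\le\gamma$. The two deficits have a common mass $t\le e$. If $t>0$, add $(\pi'-\pi_1)\otimes(\gamma-\gamma_1)/t$. ∎

**Lemma 5.** *For any probability density $\pi'$ there is a coupling $G'$ of $\pi'$ and $\gamma$ with $H(G,G')\le CH(\pi_\delta,\pi')$.*

*Proof.* The case $\nu=\infty$ is trivial. Otherwise let $\Pi\psi=\mathbb E\{\psi(b)\mid V\}$, acting on mean-zero functions in $L^2(\pi_\delta)$.

First, we show that $\|\Pi\|^2\le1-c$. Given $V$, the variable $b+h\delta$ follows a skew-normal scale family. By the bounds on $\ell$ in Lemma 3, its Fisher information for $\log U$ is at most $C$. For bounded $\psi$, Cauchy–Schwarz then bounds the squared derivative of $\Pi\psi$ in $\log U$ by $C\operatorname{Var}(\psi\mid V)$.

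A real variable $X$ with a log-concave density satisfies $\operatorname{Var}f(X)\le12\operatorname{Var}(X)\,\mathbb Ef'(X)^2$ (Bobkov, 1999). The variable $\log U$ has a log-concave density and variance at most $\pi^2/2$. Therefore
$$\operatorname{Var}\Pi\psi\le C\,\mathbb E\operatorname{Var}(\psi\mid V)=C(\operatorname{Var}\psi-\operatorname{Var}\Pi\psi),$$
which proves the claim.

Second, put $\varepsilon=H(\pi_\delta,\pi')$, $r=\pi'/\pi_\delta$ and $f=2(\sqrt r-\mathbb E\sqrt r)$. Then $\|f\|_2\le2\varepsilon$. Moreover $r-1-f=(\sqrt r-1)^2-\varepsilon^2$ has $L^1(\pi_\delta)$ norm at most $2\varepsilon^2$. Define
$$\psi=(\mathrm{Id}-\Pi^*\Pi)^{-1}f,\qquad w=\psi(b)-(\Pi\psi)(V).$$
Then $\mathbb E(w\mid V)=0$, $\mathbb E(w\mid b)=f$ and $\mathbb Ew^2\le C\varepsilon^2$.

Last, let $G_0=(1+w/2)^2G$. Its mass is at least one, and $H(G,G_0)\le\|w\|_2/2$. Its marginals are $\{1+f+\mathbb E(w^2\mid b)/4\}\pi_\delta$ and $\{1+\mathbb E(w^2\mid V)/4\}\gamma$. These are within $C\varepsilon^2$ of $\pi'$ and $\gamma$ in $L^1$. Lemma 4 gives a coupling $G'$ with $H^2(G_0,G')\le C\varepsilon^2$. ∎

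The next lemma contains the construction for heavy tails.

**Lemma 6.** *Let $0<s<\nu<\infty$. Let $G_1$ have marginals $\pi_1$ and $\gamma$, and density at least $c'v^{-\nu-2}$ on $\{v\ge1,\ |b|\le v\}$. Let $\pi'$ be a probability density such that $D=\pi'-\pi_1$ satisfies*
$$|D(b)|\le\varepsilon(1+|b|)^{-s-1},\qquad\int|b|^s|D|\le\varepsilon,\qquad\int b^kD=0\ \text{ for all integers }0\le k<s.$$
*Then some coupling $G'$ of $\pi'$ and $\gamma$ satisfies $\|P_{G'}-P_{G_1}\|_1\le C'\varepsilon^{\nu/(\nu-s)}$.*

*Proof.* We may assume that $\varepsilon$ is small and positive. Put $\zeta=(\nu-s)/(\nu+1)\in(0,1)$ and fix an integer $L>s/\zeta$. Let $J\ge0$ be the largest integer with $\varepsilon2^{(\nu-s)J}\le c_1$, where $c_1$ is a small constant chosen below. By maximality,
$$\varepsilon2^{-sJ}\le C'\varepsilon^{\nu/(\nu-s)}.\tag{5}$$

First, we decompose $D$ into pieces with $L$ vanishing moments. Let $I_j=[-2^j,2^j]$. For every integer $k\ge0$,
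$$\Big|\int_{I_j}(b/2^j)^kD\Big|\le\varepsilon2^{-sj}.$$
For $k\ge s$, use $|b/2^j|^k\le|b/2^j|^s$ on $I_j$. For $k<s$, use the vanishing moment to pass to the complement of $I_j$, where that inequality again holds.

Let $E_j$ be the $L^2(I_j)$ projection of $D$ onto polynomials of degree less than $L$. Expanding in rescaled Legendre polynomials gives $|E_j|\le C'\varepsilon2^{-(s+1)j}$ on $I_j$. Define
$$D_j=(D-E_j)\mathbb 1_{I_j}-(D-E_{j-1})\mathbb 1_{I_{j-1}},$$
omitting the second term when $j=0$. Then $D_j$ is supported on $I_j$, its moments of order less than $L$ vanish, and $|D_j|\le C'\varepsilon2^{-(s+1)j}$. The sum telescopes, so
$$\Big\|D-\sum_{j=0}^JD_j\Big\|_1\le C'\varepsilon2^{-sJ}.\tag{6}$$

Second, we assign each piece to its own noise level. Put $v_j=2^{j+\zeta(J-j)}$. This is an increasing geometric sequence, with $v_j\ge2^j$ for $j\le J$. Let $\gamma_j$ be the uniform density on $[v_j,v_{j+1})$, and set
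$$G_0=G_1+\sum_{j=0}^JD_j\otimes\gamma_j.$$
The added terms have disjoint supports inside $\{v\ge1,|b|\le v\}$. Since $v_j^{\nu+1}=2^{(s+1)j+(\nu-s)J}$,
$$|D_j(b)|\gamma_j(v)\le C'\varepsilon2^{(\nu-s)J}v_j^{-\nu-2}\le C'c_1v^{-\nu-2}\quad\text{for }v\in[v_j,v_{j+1}).$$
Hence $G_0\ge0$ if $c_1$ is small enough. Each $D_j$ integrates to zero, so $G_0$ is a probability law with second marginal $\gamma$.

Last, we bound the effect on the data. Given $(b,V=v)$, the mean of $\mathbf Y-\boldsymbol\theta$ is $\mathcal N(b,\sigma^2v^2/m)$. It is independent of the contrasts, whose law does not involve $b$. Let $\phi_v$ be the $\mathcal N(0,\sigma^2v^2/m)$ density. For $v\ge v_j$, Taylor's formula and the vanishing moments give
$$\|D_j*\phi_v\|_1\le\frac{\|\phi_v^{(L)}\|_1}{L!}\int|b|^L|D_j|\le C'\varepsilon2^{-sj}(2^j/v_j)^L.$$
Because $L\zeta>s$,
$$\|P_{G_0}-P_{G_1}\|_1\le C'\varepsilon\sum_{j=0}^J2^{-sj-L\zeta(J-j)}\le C'\varepsilon2^{-sJ}.$$
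By (6) and Lemma 4, correcting the first marginal of $G_0$ to $\pi'$ costs at most a further $C'\varepsilon2^{-sJ}$. Inequality (5) finishes the proof. ∎

**Proof of Theorem 2.** Part (i) follows from Lemma 5 with $\pi'=\pi_{-\delta}$, together with the bound for the laws of $b$ in Theorem 1(i).

For (ii), note that $\gamma(v)\ge c'v^{-\nu-1}$ for $v\ge1$. On $\{v\ge1,|b|\le v\}$ the conditional density of $b$ is at least $c'/v$. So $G$ satisfies the density condition of Lemma 6. Let $D=\pi_{-\delta}-\pi_\delta$. Lemma 2(a) gives
$$|D(b)|\le C'|\delta|(1+|b|)^{-\nu-1}.$$
The function $D$ is odd, and both laws have mean zero. Its moments of order less than $s\le3$ therefore vanish. Apply Lemma 6 with $G_1=G$ and $\varepsilon=C'|\delta|$.

For (iii), we may assume that $|\delta|$ is small. We first spread the third moment $\mu_3=\int b^3D=O(|\delta|)$ over many noise levels. Let $\psi$ be a bounded function supported on $[-1,1]$ whose moments of orders $0,1,2,3$ are $0,0,0,1$. Put
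$$\psi_j(b)=2^{-4j}\psi(b/2^j),\qquad J=\lfloor\tfrac14\log_2(1/|\delta|)\rfloor.$$
With $\gamma_j$ now uniform on $[2^j,2^{j+1})$, define
$$G_1=G+\frac{\mu_3}J\sum_{j=1}^J\psi_j\otimes\gamma_j.$$
The $j$th term is bounded by $C'|\delta|J^{-1}2^{-5j}$. It is supported on a rectangle of area $2\cdot4^j$, on which $G\ge c'2^{-8j}$. These rectangles are disjoint, and $|\delta|2^{3J}\le|\delta|^{1/4}$. Hence $G_1\ge G/2$ and
$$H^2(G,G_1)\le\chi^2(G_1,G)\le C'\sum_{j=1}^J\frac{\delta^2}{J^2}\,2^{-10j+8j+2j}=C'\frac{\delta^2}J.$$

The law $G_1$ has second marginal $\gamma$. The remaining difference in the first marginal is $D-(\mu_3/J)\sum_j\psi_j$, whose moments of orders $0$ to $3$ vanish. It satisfies the conditions of Lemma 6 with $s=4$ and $\varepsilon=C'|\delta|2^J\le C'|\delta|^{3/4}$. We obtain a mirror $Q$ with
$$H^2(P_{G_1},Q)\le C'|\delta|^{9/4}\le C'\delta^2/J.$$
The triangle inequality gives (iii). ∎

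## S3 The Estimators

We need the fixed effects in $L^3$, because an $L^2$ error of order $N^{-1/3}$ would not control the bias when $\nu$ and $m$ are both large. Let $\mathcal F(K)$ be the class of functions on $\mathbb R^p$ that are bounded by $K$ and are nondecreasing functions of some linear form.

**Lemma 7.** *Let $(x_k,y_k)$, $k\le N$, be i.i.d. with $y=f_0(x)+e$, where $f_0\in\mathcal F(K)$, $e$ is independent of $x$, and $\mathbb E|e|\le K$ for some $1\le K\le C$. There are a constant $c_e\in[-5K,5K]$, determined by the law of $e$, and an estimator $\hat f\in\mathcal F(6K)$ such that, with probability at least $1-C/N$,*
$$\int|\hat f-f_0-c_e|^3\,dP_x\le C(\log N)^2/N.$$

*Proof.* Let $c_e$ solve $\mathbb E\tanh(e-c_e)=0$. Since $P(|e|>4K)\le1/4$ and $3\tanh1>1$, we have $|c_e|\le4K+1$. Put $f_1=f_0+c_e$, $e_k'=e_k-c_e$ and $w(u)=\min_{|v|\le12K}\operatorname{sech}^2(u+v)$. Then $\mathbb Ew(e_k')\ge c$.

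Let $\mathcal A$ consist of the intersections of two half-spaces, each open, closed or trivial. Let $N_A$ count the $x_k$ in $A$, and let $\sum_A$ denote summation over them. The class has at most $(N+1)^{2p+2}$ traces on the sample. Take $L=C\sqrt{\log N}$. With probability at least $1-C/N$, every $A\in\mathcal A$ satisfies
$$\Big|\sum_A\tanh e_k'\Big|\le L\sqrt{N_A},\qquad\sum_Aw(e_k')\ge cN_A-L\sqrt{N_A},\qquad P_x(A)\le\frac{2N_A+C\log N}N.$$
The first two bounds follow from Hoeffding's inequality and a union bound. The third is the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). We work on this event.

Choose $\hat f\in\mathcal F(6K)$ such that $|\sum_A\tanh(y_k-\hat f(x_k))|\le2L\sqrt{N_A}$ for all $A$, and put $\hat f=0$ if there is none. The function $f_1$ qualifies with slack. A measurable choice can therefore be made among rational step functions of rational linear forms.

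Suppose that $\hat f-f_1\ge t$ on some $A\in\mathcal A$, where $0<t\le12K$. Then
$$t\,(cN_A-L\sqrt{N_A})\le\sum_A\{\tanh e_k'-\tanh(y_k-\hat f(x_k))\}\le3L\sqrt{N_A},$$
so $P_x(A)\le C\log N/(Nt^2)$. The set $\{\hat f-f_1>2t\}$ is covered by $C/t$ such sets, namely $\{f_1\le jt\}\cap\{\hat f\ge(j+1)t\}$ for integers $j$. The other sign is symmetric. Hence
$$P_x(|\hat f-f_1|>2t)\le\min\{1,\ C\log N/(Nt^3)\}.$$
Integrating against $t^2\,dt$ proves the lemma. ∎

### S3.1 Residuals

Permute the teeth of each subject at random. This preserves the model and makes the rows of $\mathbf X$ identically distributed. Apply Lemma 7 to the first tooth of half of the subjects, once for each type of response. The constant $c_e$ is the same in both applications.

From now on, condition on that half and on the event of Lemma 7. The residual vectors of the other subjects are i.i.d. copies of
$$\mathbf R=(b-c_e)\mathbf 1_m+\boldsymbol\epsilon+\boldsymbol\Delta,\qquad|\Delta_j|\le C,\qquad\mathbb E|\Delta_j|^3\le\eta:=C(\log N)^2/N,$$
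where $\boldsymbol\Delta$ is independent of $(b,V,\mathbf Z)$. This holds in $\mathcal M^*$. Put $S^2=1/m+\lambda+N^{-2/3}$, so that
$$\eta^{2/3}\le CN^{-1/2},\qquad\eta\le CSN^{-1/2}\le CS^2.\tag{7}$$

Consider a variable that is the sum of an ST variable and an independent bounded term with variance $O(\eta^{2/3})$. The examples we need are $R_1$ in $\mathcal M$ and $R_1-R_2$ in $\mathcal M^*$. After the mean of the bounded term is absorbed into $\mu$, the characteristic function is $\varphi_\vartheta(t)\{1+O(t^2\eta^{2/3})\}$.

Let $\tilde\vartheta$ minimize the distance $\|\cdot\|$ to the empirical characteristic function, over a box $\mathcal K$ containing all possible values of $\vartheta$. Then $\|\varphi_{\tilde\vartheta}-\varphi_\vartheta\|=O_P(N^{-1/2})$. Lemma 2(b) gives, uniformly,
$$|\tilde\vartheta-\vartheta|\,\mathbb 1\{\tilde\lambda\ge\tfrac1{10}\}=O_P(N^{-1/2}),\qquad\sup_{\nu<9}P(\tilde\lambda<\tfrac1{10})\to0.\tag{8}$$

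For $\nu\ge9$ we use moments. Let $\bar R$ be the mean of the coordinates of $\mathbf R$, and let $W=\sum_j(R_j-\bar R)^2/(m-1)$. Hats on moments denote sample versions across subjects. Define $\hat\lambda$ and $\hat F$ by
$$\frac{2\hat\lambda}{1-4\hat\lambda}=\frac{m-1}{m+1}\Big\{1+\frac{\widehat{\operatorname{Var}}\,W}{(\hat{\mathbb E}W)^2}\Big\}-1,\qquad\hat F=\frac{\widehat{\operatorname{Cov}}(\bar R,W)}{\hat{\mathbb E}W},$$
truncating the first right-hand side so that $\hat\lambda\in[0,1/9]$.

**Lemma 8.** *Uniformly over $n\ge1$ and $\nu\ge9$, we have $\hat\lambda-\lambda=O_P(SN^{-1/2})$ in $\mathcal M^*$, and $\hat F-q\delta=O_P(SN^{-1/2})$ in $\mathcal M$.*

*Proof.* Write $\bar R=T-c_e+\bar\Delta$ with $T=b+\bar\epsilon$. Write $W=W_0+W_1+W_2$, where $W_0$ and $W_2$ are the within-subject variances of $\boldsymbol\epsilon$ and $\boldsymbol\Delta$, and $W_1$ is the cross term.

First, $W_0=\sigma^2V^2\chi^2_{m-1}/(m-1)$, with the chi-square variable independent of $(T,V)$. Therefore
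$$\frac{\mathbb EW_0^2}{(\mathbb EW_0)^2}=\frac{m+1}{m-1}\cdot\frac{\nu-2}{\nu-4},\qquad\text{and in }\mathcal M,\quad\frac{\operatorname{Cov}(T,W_0)}{\mathbb EW_0}=c_0\delta\,\frac{\operatorname{Cov}(V,V^2)}{\mathbb EV^2}=q\delta.$$
So $\hat\lambda$ and $\hat F$ have the correct targets when $\boldsymbol\Delta=\mathbf 0$.

Second, we bound the biases. Given $(T,V,\boldsymbol\Delta)$, the term $W_1$ is centered normal with variance $4\sigma^2V^2W_2/(m-1)$. It is odd in the centered errors, so it is uncorrelated with $W_0$, $W_2$ and $\bar R$. The term $W_2$ is bounded, and Jensen's inequality gives $\mathbb EW_2^{3/2}+\mathbb E|\bar\Delta|^3\le C\eta$. It follows that
$$\mathbb EW-\mathbb EW_0=O(\eta^{2/3}),\qquad\operatorname{Var}W-\operatorname{Var}W_0=O(\eta^{2/3}/m+\eta),$$
$$\operatorname{Cov}(\bar R,W)-\operatorname{Cov}(T,W_0)=\operatorname{Cov}(\bar\Delta,W_2)=O(\eta).$$
By (7), the first bias is $O(N^{-1/2})$ and the other two are $O(SN^{-1/2})$.

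Last, we bound the sampling errors. For $\nu\ge9$, Hölder's inequality gives
$$\|V^2-1\|_4\le\|U-1\|_{68}\,\|1/U\|_{17/4}\le C\nu^{-1/2}.$$
Hence $\|W_0-\mathbb EW_0\|_4+\|W_1\|_4\le CS$. Also $\mathbb EW_2^2\le C\eta\le CS^2$, and $W_2$ is independent of $T$. The variables $W-\mathbb EW$, $(W-\mathbb EW)^2$ and $(\bar R-\mathbb E\bar R)(W-\mathbb EW)$ therefore have second moments at most $CS^2$.

By Chebyshev's inequality, the numerators in $\hat\lambda$ and $\hat F$ have total error $O_P(SN^{-1/2})$. The denominators have error $O_P(N^{-1/2})$, and their targets are bounded away from zero. Since $\operatorname{Var}W_0$ and $\operatorname{Cov}(T,W_0)$ are $O(S)$, both ratios have error $O_P(SN^{-1/2})$. ∎

### S3.2 The Upper Bounds

**Proof of Theorem 1(ii).** Compute $\tilde\vartheta$ from $R_1$. If $\tilde\lambda\ge1/10$, set $\hat\delta=\tilde\tau\tilde\alpha/\sqrt{1+\tilde\alpha^2}$. By (8) and $\kappa\le1$, this has the required accuracy. Also by (8), the other case needs to be analyzed only for $\nu\ge9$.

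In that case let $\hat K_2,\hat K_3$ be the sample central moments of $\bar R$. Cumulants of independent variables add, and $T$ has bounded sixth moment. So these estimate the moments of $T$ with error $O_P(N^{-1/2})$. Lemmas 1 and 8 give
$$\hat F_3:=\frac{\hat K_3-3\hat K_2\hat F}{A(\hat\lambda)}=\delta^3+O_P(N^{-1/2}).$$
Put $\hat S^2=1/m+\hat\lambda+N^{-2/3}$. Since $S\ge N^{-1/3}$, Lemma 8 gives $\hat S/S=1+O_P(N^{-1/6})$. Let $\hat\delta$ minimize
$$|\hat F_3-t^3|+|\hat F-q(\hat\lambda)t|/\hat S\qquad\text{over }|t|\le B.$$
The value at $t=\delta$ is $O_P(N^{-1/2})$, and hence so is the minimum. We have $q(\hat\lambda)-q=O_P(SN^{-1/2})$, $q\ge c_0\lambda$ and $|\hat\delta-\delta|\le2B$. The triangle inequality now gives
$$|\hat\delta^3-\delta^3|+(\lambda/S)|\hat\delta-\delta|=O_P(N^{-1/2}).$$

If $\nu\le N^{2/3}$, then $\lambda/S\ge\kappa/\sqrt2$ and the claim follows. If $\nu>N^{2/3}$, then $\kappa\le N^{-1/3}$, while the first term gives $|\hat\delta-\delta|=O_P(N^{-1/6})$. So $\kappa|\hat\delta-\delta|=O_P(N^{-1/2})$ in this case too. ∎

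**Proof of Theorem 3.** Compute $\tilde\vartheta$ from $R_1-R_2$. Let $\check\lambda=\tilde\lambda$ if $\tilde\lambda\ge1/10$, and $\check\lambda=\hat\lambda$ otherwise. By (8) and Lemma 8, $\check\lambda-\lambda=O_P(N^{-1/2})$ uniformly.

Let $\check K_2$ be the sample covariance of $R_1,R_2$, and let $\check K_3$ be the sample third mixed central moment of $R_1,R_2,R_3$. Given $(b,V)$, the errors are independent and centered. The population versions are therefore $\mathbb Eb^2+O(\eta^{2/3})$ and $\mathbb Eb^3+O(\eta)$, for every coupling.

We claim that the sampling errors are $O_P(e_N)$. For $\nu>6$ this is Chebyshev's inequality, and the bound is uniform over $\nu\ge7$. For $3<\nu\le6$, each product of at most three residuals has tail probability at most $C'x^{-\nu/3}$ for $x\ge1$. Truncate it at $tN^{3/\nu}$. The probability that some summand changes is at most $C't^{-\nu/3}$. For fixed $t$, the truncated sample mean has bias $O(N^{3/\nu-1})$. Its variance is $O(N^{6/\nu-2})$ if $\nu<6$ and $O(\log N/N)$ if $\nu=6$. Since $\check K_2$ and $\check K_3$ are polynomials in such sample means, the claim follows.

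Let $\check\delta$ minimize $|\check K_3-A(\check\lambda)t^3-3q(\check\lambda)\check K_2t|$ over $|t|\le B$, with $\check\delta=0$ if $\check\lambda\ge1/3$. By Lemma 1, the coefficients of this cubic are within $O_P(e_N)$ of those in (3). The differences $\check\delta^3-\delta^3$ and $\check\delta-\delta$ have the same sign, so
$$A|\check\delta^3-\delta^3|+3qK_2|\check\delta-\delta|=O_P(e_N).$$
For $\nu\ge7$, including $\nu=\infty$, this holds uniformly with $e_N=N^{-1/2}$. Finally, $qK_2\ge c/\nu$ for all $\nu>3$, and $A\ge c$ for $\nu\ge7$. Both parts follow. ∎
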